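\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Lu}{\mathcal L}
\newcommand{\II}{\mathbb I}
\newcommand{\CC}{\mathbb C}
\newcommand{\zz}{\mathbf z}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{center}
{\Large\textbf{Quantum relative entropy from L\"uders' rule and monotonicity}}\\[2ex]
{\small Claude. Autonomous unpublished manuscript}
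\end{center}

\begin{abstract}
\noindent The weak L\"uders rule minimises quantum relative entropy over block-diagonal states. We prove a converse. Let $D$ be a distance on density matrices of all finite sizes that does not increase under channels. If the diagonal part of a state is always a $D$-nearest diagonal state, then, among pairs of states with equal supports, a larger Umegaki relative entropy implies a larger or equal value of $D$. No additivity, convexity or continuity is assumed, and we give a necessary and sufficient condition covering all supports. If $D$ is also separately lower semicontinuous, it is a nondecreasing function of the Umegaki relative entropy. Likewise, a monotone, separately lower semicontinuous distance on all $W^*$-algebras yields the weak L\"uders rule only if it is a function of the Araki relative entropy. The measurement hypothesis can be replaced by quantum Jeffrey's rule, by linearity of the update, or by no-signalling. The proofs rest on an exact single-copy conversion theorem for pairs of density matrices.
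\end{abstract}

\section{Introduction}

A projective measurement whose outcome is not recorded replaces a density matrix $\rho$ by $\sum_iP_i\rho P_i$ \cite{Lu}. Kostecki \cite{K} and Hellmann, Kami\'nski and Kostecki \cite{HKK} obtained this weak L\"uders rule, and a quantum version of Jeffrey's rule, from a principle of minimal change. Among the states $\sigma$ that commute with all $P_i$, the L\"uders state minimises the relative entropy $S(\rho,\sigma)=\tr\rho(\log\rho-\log\sigma)$. The programme of \cite{K} is to take such entropic projections as the basic law of state change. One input remains unexplained, namely the distance, whose choice is treated there as a convention. Monotonicity under channels leaves a great many candidates, even when additivity is imposed as well \cite{Roy}. Which of them are compatible with the measurement rule?

In Section \ref{main} we answer this question for monotone distances $D$ defined on systems of all sizes. For density matrices we prove that the following requirements on a nearest block-diagonal state are equivalent: it has the Born weights for nondegenerate measurements; it is the L\"uders state; it is the quantum Jeffrey state when the weights are prescribed; it is given by an affine retraction; it leaves the state of an unmeasured system unchanged. They hold exactly when $D$ respects the ordering of pairs by $S$, subject to one condition on supports (Theorem \ref{classification}). No regularity is needed for this. If $D$ is separately lower semicontinuous, the answer becomes
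\[
D=f\circ S,\qquad f\text{ nondecreasing and left continuous}.
\]
In this form the result extends to normal states on arbitrary $W^*$-algebras (Theorem \ref{function}). With joint lower semicontinuity it also holds for a distance defined on a single infinite-dimensional injective factor with separable predual (Corollary \ref{factor}). In Section \ref{metrics} we deduce that every continuous monotone metric, used in place of $S$, leads to signalling.

The hypotheses give only inequalities between values of $D$, so the proof is a construction. We allow two operations on a pair $(\rho,\sigma)$: applying a channel to both states, and replacing $\sigma$ by the diagonal part of $\rho$ in an eigenbasis of $\sigma$. Theorem \ref{conversion} determines exactly which pairs of density matrices can be reached in finitely many operations. In particular, every pair of faithful states with smaller relative entropy can be reached, from one copy and without error.

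\medskip\noindent\textbf{History of the problem.}
Herbut \cite{He} derived the weak L\"uders rule from the Hilbert--Schmidt norm, which is not monotone. The dependence of the selective rule on the choice of metric was studied by Hadjisavvas \cite{Ha}, Diu \cite{Di} and Raggio \cite{Ra}. The minimising property of $S$ appears in \cite{Mo} for projections of rank one and in \cite{HKK,K} in general. It is also a consequence of Petz's identity for conditional expectations \cite[Theorem 5.15]{OP}.

Most characterisations of $S$ assume an equation for its values. Petz \cite{Pe} assumes the conditional expectation identity and a direct sum rule. Matsumoto \cite{Ma} and Wilming, Gallego and Eisert \cite{WGE} assume additivity, together with asymptotic semicontinuity or with continuity and superadditivity. Longo \cite{Lo} has recently characterised the multiples of $S$ on all $W^*$-algebras by monotonicity, separate lower semicontinuity, and either tensor axioms or the conditional expectation identity. We replace that identity by a statement about the position of a minimum, and recover this version of his theorem in Corollary \ref{scale}. The closest conclusion to ours is due to Gour \cite{Go}. Without additivity, he obtains $D=f\circ S$ on finite-dimensional pairs of finite relative entropy from a classical continuity condition and from catalytic Lorenz monotonicity, a strengthening of data processing. Our hypothesis is of a different kind, and we do not rederive his theorem.

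Our problem also has an analogue for expected losses. Optimality of conditional means characterises Bregman losses \cite{BGW}, and invariance under sufficient maps selects relative entropy among Bregman divergences, apart from exceptions of low rank \cite{Ji,Har}. Here $D$ need not be an expectation or have any prescribed form. No-signalling has been used to derive state update rules before, without a variational principle, for example in \cite{Mar}.

Two devices in the proof have antecedents. Hiding a system among copies of the reference state is the idea of the convex split lemma \cite{ADJ}. Converting a small fraction of a system at a time comes from the cancellation argument of Lieb and Yngvason \cite{LY}. Single-copy conversion criteria in terms of entropy or relative entropy are known for a different class of operations, based on correlated catalysts \cite{RW,Wi}.

\section{Jeffrey's rule in the commutative case}\label{classical}

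The corresponding classical requirement does not select a distance. Let $p$ be a probability on a finite set, partitioned into cells $b_i$ with $p(b_i)>0$. The stochastic map $q\mapsto\sum_iq(b_i)\,p(\cdot|b_i)$ fixes $p$. It sends every $q$ with $q(b_i)=\lambda_i$ to Jeffrey's posterior $\sum_i\lambda_i\,p(\cdot|b_i)$. This posterior is therefore a minimiser for \emph{every} monotone distance; compare \cite{DZ}. The weak L\"uders rule is the identity map in this case.

One instance of Jeffrey's rule will nevertheless be our main tool. Write $p(v)$ for the expectation of $v$, and let $|v|\leq1$ and $q(v)=0$. Observe a random sign whose mean at the point $x$ is $v(x)$. Under $q$ the sign is fair, and conditioning on it gives $(1\pm v)q$. Updating $q$ to the distribution of the sign predicted by $p$ gives
\begin{equation}\label{jeffreymove}
\sum_\pm\frac{1\pm p(v)}2\,(1\pm v)\,q=\bigl(1+p(v)\,v\bigr)\,q.
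\end{equation}
By varying $v$ one can move a strictly positive $q$ a short way in any direction along which $S(p,\cdot)$ has negative derivative. Lemma \ref{onestep} will imitate this update by a weak L\"uders rule on a larger quantum system.

\section{Quantum distances and tracial algebras}

\subsection{States, channels and partitions}

We work in two settings. In the \emph{matrix setting} the algebras are $M_d=M_d(\CC)$, $d\geq1$. In the \emph{$W^*$-setting} they are all $W^*$-algebras. Statements that do not name a setting apply to both. States are normal and normalised, and a \emph{channel} is the predual of a normal unital completely positive map. We put $(a\psi b)(x)=\psi(bxa)$ and say that $a$ \emph{commutes} with $\psi$ if $a\psi=\psi a$. For density matrices these are the usual product and commutation.

A \emph{pair} $X=(\rho,\sigma)$ consists of two states on one algebra, and channels act on both components. Two pairs are \emph{equivalent} if each is a channel image of the other. For example, compression to $\supp(\rho+\sigma)$ gives an equivalent pair. For positive weights with sum one, $\bigoplus_i\lambda_iX_i$ denotes the pair $(\bigoplus_i\lambda_i\rho_i,\bigoplus_i\lambda_i\sigma_i)$. In the matrix setting it is placed block-diagonally in a larger matrix algebra. A channel can be applied to a single summand, and $\bigoplus_i\lambda_iX$ is equivalent to $X$.

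A \emph{partition} is a finite family $P=(P_1,\dots,P_n)$ of nonzero orthogonal projections with sum $\II$. We write
\[
\Lu_P\rho=\sum_iP_i\rho P_i,\qquad \Q_P=\{\text{states }\sigma\mid P_i\sigma=\sigma P_i\ \ \forall i\}.
\]
If all $\rho(P_i)>0$ and $\lambda$ is a strictly positive probability vector, we also write
\[
\mathcal J_{P,\lambda}\rho=\sum_i\lambda_i\frac{P_i\rho P_i}{\rho(P_i)},\qquad
\Q_{P,\lambda}=\{\sigma\in\Q_P\mid\sigma(P_i)=\lambda_i\ \ \forall i\}.
\]
As in \cite{HKK}, commutation with $P$ is part of the constraint for quantum Jeffrey's rule.

\subsection{Monotone distances}

A \emph{monotone distance} assigns to each pair $X$ of the setting a value $D(X)\in[0,\infty]$, with $D(\Phi X)\leq D(X)$ for every channel $\Phi$. We do not require $D$ to separate states, and minimisers need not be unique. Lower semicontinuity refers to the norm topology on the states of each fixed algebra.

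The Umegaki--Araki relative entropy $S$ \cite{Um,Ar} is a monotone distance; our $S(\rho,\sigma)$ plays the role of $D_0(\sigma,\rho)$ in \cite{K}. We use the following standard facts \cite{OP}. The function $S$ is jointly convex, jointly lower semicontinuous and additive on tensor products. It vanishes exactly on equal states. If $\rho\leq c\sigma$, then $S(\rho,\sigma)\leq\log c$. Moreover $S(\bigoplus_i\lambda_iX_i)=\sum_i\lambda_iS(X_i)$. For $\sigma\in\Q_P$ one has the \emph{triangle equality} \cite{OP,K}
\begin{equation}\label{triangle}
S(\rho,\sigma)=S(\rho,\Lu_P\rho)+S(\Lu_P\rho,\sigma).
\end{equation}
The first term on the right is finite, because $\rho\leq n\Lu_P\rho$. If $\sigma\in\Q_{P,\lambda}$ and $\rho_i,\sigma_i$ denote the normalised diagonal blocks, then
\[
S(\Lu_P\rho,\sigma)=\sum_i\rho(P_i)\Bigl(\log\frac{\rho(P_i)}{\lambda_i}+S(\rho_i,\sigma_i)\Bigr).
\]
Thus $\Lu_P\rho$ and $\mathcal J_{P,\lambda}\rho$ are the unique minimisers of $S(\rho,\cdot)$ on $\Q_P$ and $\Q_{P,\lambda}$, respectively.

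\subsection{Tracial algebras}\label{tracial}

A \emph{tracial algebra} is a $W^*$-algebra with a chosen faithful tracial state $\tau$. A state $h\tau$ is \emph{simple} if its density $h$ is bounded and has finite spectrum. Every state on a matrix algebra is simple. For simple $\rho=h\tau$ and faithful simple $\sigma=k\tau$,
\begin{equation}\label{densities}
S(\rho,\sigma)=\tau(h\log h)-\rho(\log k).
\end{equation}

We need Haagerup's reduction theorem \cite[Theorem 2.1]{HJX}. If $\sigma$ is a faithful state on $\N$, there is a $W^*$-algebra $\mathcal R\supseteq\N$ with a faithful normal conditional expectation $\mathcal E:\mathcal R\to\N$ and an increasing sequence of tracial subalgebras $\mathcal R_j$ with weak-$\star$ dense union. There are also normal conditional expectations $\mathcal E_j:\mathcal R\to\mathcal R_j$ that preserve $\hat\sigma=\sigma\circ\mathcal E$. It follows that
\begin{equation}\label{martingale}
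\|\psi\circ\mathcal E_j-\psi\|\to0\qquad\forall\psi\in\mathcal R_\star.
\end{equation}
Indeed, each functional $\hat\sigma(b\,\cdot)$ with $b\in\bigcup_j\mathcal R_j$ is eventually fixed. These functionals are norm dense, by faithfulness and the Hahn--Banach theorem.

\section{Distances that yield L\"uders' and quantum Jeffrey's rules}\label{main}

\begin{definition}
We consider the following conditions on a monotone distance $D$. Each is required for all algebras of the setting and all states $\rho$.
\begin{itemize}
\item[(L)] For every partition $P$, the state $\Lu_P\rho$ minimises $D(\rho,\cdot)$ on $\Q_P$.
\item[(J)] Whenever it is defined, $\mathcal J_{P,\lambda}\rho$ minimises $D(\rho,\cdot)$ on $\Q_{P,\lambda}$.
\item[(A)] For every partition $P$, there is an affine retraction of the state space onto $\Q_P$ that sends each $\rho$ to a minimiser of $D(\rho,\cdot)$ on $\Q_P$.
\item[(NS)] If $\rho$ is a state on $\N\otimes M_n$ and $F$ is a partition of $M_n$ into projections of rank one, then some minimiser of $D(\rho,\cdot)$ on $\Q_{\II\otimes F}$ agrees with $\rho$ on $\N$.
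\end{itemize}
In the matrix setting we also consider the \emph{Born condition} (B), which is (L) restricted to partitions into projections of rank one.
\end{definition}

\begin{proposition}\label{equivalences}
For a monotone distance, {\rm(L)}, {\rm(A)} and {\rm(NS)} are equivalent, and they follow from {\rm(J)}.
\end{proposition}

\begin{proof}
Clearly (L) implies (A) and (NS). Assume (A). The retraction is the predual of a normal unital positive map $T$. With $\Lu(a)=\sum_iP_iaP_i$, the retraction property says that $T\circ\Lu=T$ and $\Lu\circ T=\Lu$. For $0\leq a\in P_i\N P_i$ we get $P_jT(a)P_j=\delta_{ij}a$. Since $T(a)\geq0$, this forces $T(a)=a$. Hence $T=T\circ\Lu=\Lu$, which is (L).

For the remaining implications, fix $P=(P_1,\dots,P_n)$ in $\N$, put $U=\sum_j\mathrm e^{2\pi\mathrm ij/n}P_j$, and consider the channel
\[
\Gamma\psi=\frac1n\sum_{k=1}^nU^k\psi U^{-k}\otimes\proj k .
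\]
Measuring $k$ and undoing $U^k$ is a left inverse, so $\Gamma$ preserves $D$. Let $F$ be the partition of $M_n$ given by the Fourier basis. The restriction of $\Gamma\rho$ to $\N$ is $\Lu_P\rho$, and $\Gamma\sigma=\sigma\otimes\II/n$ lies in $\Q_{\II\otimes F}$ for $\sigma\in\Q_P$. It suffices to prove
\begin{equation}\label{fourier}
D(\Gamma\rho,\Lu_P\rho\otimes\II/n)\leq D(\Gamma\rho,\sigma\otimes\II/n)\qquad\forall\sigma\in\Q_P.
\end{equation}

Under (NS), take a minimiser $\sum_j\sigma_j\otimes F_j$ for $\Gamma\rho$ with $\sum_j\sigma_j=\Lu_P\rho$. Dephasing in the basis $\ket k$ fixes $\Gamma\rho$ and sends this minimiser to $\Lu_P\rho\otimes\II/n$. Monotonicity gives \eqref{fourier}. Under (J), note that $(\II\otimes F_j)\Gamma\rho(\II\otimes F_j)=\frac1n\Lu_P\rho\otimes F_j$. So \eqref{fourier} is an instance of (J) with uniform weights.
\end{proof}

\begin{definition}
A \emph{L\"uders step} replaces a pair $(\rho,\sigma)$ by $(\rho,\Lu_P\rho)$, where $P$ is any partition with $\sigma\in\Q_P$. It has \emph{rank one} if it takes place in a matrix algebra and all $P_i$ have rank one.
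\end{definition}

Condition (L) says that L\"uders steps do not increase $D$, and (B) says the same for steps of rank one. The next lemma produces the update \eqref{jeffreymove}, with an explicit error term.

\begin{lemma}\label{onestep}
Let $(\rho,\sigma)$ be a pair on $\N$ and let $e=(e_1,\dots,e_d)$ be a partition with $\sigma\in\Q_e$. Let $v=\sum_xv_xe_x$, with $v_x\in[-1,1]$ and $\sigma(v)=0$. For $n\geq2$ put $c_n=2(1-2^{-n})/n$. Then a channel, one L\"uders step and another channel turn $(\rho,\sigma)$ into
\begin{equation}\label{output}
\bigl(\rho,\ c_n\Lu_e\rho+(1-c_n)(\II+\rho(v)v)\,\sigma\bigr).
\end{equation}
In the matrix setting the step has rank one if all $e_x$ have rank one.
\end{lemma}

\begin{proof}
\emph{The enlarged pair.} Adjoin a system with basis $\ket y$, $y\in\{\pm1\}^d$, in the diagonal state $\omega$ with weights $\prod_x(1+y_xv_x)/2$. Put $\M=\N\otimes M_{2^d}$, $\tilde\rho=\rho\otimes\omega$ and $\tilde\sigma=\sigma\otimes\omega$. A \emph{letter} $z=(x,y)$ has the projection $G_z=e_x\otimes\proj y$ and the \emph{sign} $y_x$. Each $G_z$ commutes with $\tilde\sigma$. Let $G_\pm$ be the sum of the $G_z$ of sign $\pm1$. For $a\in\N$,
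\begin{equation}\label{signs}
\tilde\sigma(G_\pm a)=\tfrac12\sigma\bigl((\II\pm v)a\bigr),\qquad
\tilde\sigma(G_\pm)=\tfrac12,\qquad
\tilde\rho(G_\pm)=\tfrac12\bigl(1\pm\rho(v)\bigr).
\end{equation}
Adjoining $n-1$ copies of $\tilde\sigma$ gives the pair
\[
R=\tilde\rho\otimes\tilde\sigma^{\otimes(n-1)},\qquad\Sigma=\tilde\sigma^{\otimes n}.
\]
We need unitaries $u_g$, $g\in\mathfrak S_n$, that permute the tensor factors. In the matrix setting these are the usual permutation operators. In the $W^*$-setting we pass to the crossed product $\M^{\otimes n}\rtimes\mathfrak S_n$ and extend both states by its canonical conditional expectation onto $\M^{\otimes n}$. In both cases $(R,\Sigma)$ is a channel image of $(\rho,\sigma)$, and every $u_g$ commutes with $\Sigma$.

\emph{The step.} For a string $\zz=(z_1,\dots,z_n)$ put $G_\zz=G_{z_1}\otimes\dots\otimes G_{z_n}$. Let $J(\zz)$ be the set of positions whose letters have the same sign as $z_1$. Shifting the letters at these positions cyclically leaves the sequence of signs unchanged, so it defines a permutation of the set of strings. On each orbit $C$ the set $J(\zz)=J_C$ and the cycle $g_C\in\mathfrak S_n$ are constant. Put $G_C=\sum_{\zz\in C}G_\zz$. Then $V_C=u_{g_C}G_C$ is a unitary in the corner defined by $G_C$, and $V_C^{|J_C|}=G_C$.

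Let $\Pi$ be the partition formed by the spectral projections of all the $V_C$ in their corners. Then $\Sigma\in\Q_\Pi$, and we make the step to $(R,\Lu_\Pi R)$. In the matrix setting, with $e_x$ of rank one, $V_C$ permutes the basis vectors $\ket\zz$, $\zz\in C$, in a single cycle. It has simple spectrum, so the step has rank one.

\emph{The output.} Restrict to the copy of $\N$ in the first factor. The first state becomes $\rho$. For $a\in\N$ let $a^{(j)}$ be its copy in the $j$th factor. Pinching by the spectral projections of $V_C$ is the same as averaging over conjugations by its powers. Hence
\[
(\Lu_\Pi R)(a^{(1)})=\sum_C\frac1{|J_C|}\sum_{j\in J_C}R(G_Ca^{(j)}G_C)
=\sum_\zz\frac1{|J(\zz)|}\sum_{j\in J(\zz)}R(G_\zz a^{(j)}G_\zz).
\]
The second equality holds because distinct strings in one orbit differ in at least two positions, so that $G_\zz a^{(j)}G_{\zz'}=0$.

By \eqref{signs}, the signs at positions $2,\dots,n$ are independent and fair. The terms with $j=1$ therefore sum to
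\[
2^{-(n-1)}\sum_{k=0}^{n-1}\binom{n-1}k\frac1{k+1}\ \sum_z\tilde\rho(G_zaG_z)=c_n\,(\Lu_e\rho)(a).
\]
Now fix a sequence of signs beginning with $\pm1$, and a position $j\neq1$ in its set $J$. Summing $R(G_\zz a^{(j)}G_\zz)$ over the strings with these signs gives $2^{-(n-2)}\tilde\rho(G_\pm)\tilde\sigma(G_\pm a)$. The sum of $(|J|-1)/|J|$ over the $2^{n-1}$ sequences with a given first sign is $2^{n-1}(1-c_n)$. So the terms with $j\neq1$ sum to
\[
2(1-c_n)\sum_\pm\tilde\rho(G_\pm)\tilde\sigma(G_\pm a)=(1-c_n)\,\sigma\bigl((\II+\rho(v)v)a\bigr).\qedhere
\]
\end{proof}

\begin{definition}
A transitive relation $\succeq$ on pairs is \emph{admissible} if it has two properties.
\begin{itemize}
\item[(R1)] $X\succeq\Phi X$ for every channel $\Phi$.
\item[(R2)] $(\rho,\sigma)\succeq(\rho,(\II+w)\sigma)$ whenever $\sigma$ is faithful, $w=w^*$ has finite spectrum and commutes with $\sigma$, $\sigma(w)=0$, and $\|w\|^2<\rho(w)$.
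\end{itemize}
In the matrix setting we write $X\rightsquigarrow Y$ if finitely many channels and L\"uders steps of rank one turn $X$ into $Y$.
\end{definition}

The last inequality in (R2) implies $\|w\|<1$, so $(\II+w)\sigma$ is a faithful state.

\begin{lemma}\label{admissible}
{\rm(a)} The relation $\rightsquigarrow$ is admissible.

{\rm(b)} If a monotone distance $D$ satisfies {\rm(L)} and is lower semicontinuous in its second argument, then the relation $D(X)\geq D(Y)$ is admissible.
\end{lemma}

\begin{proof}
Only (R2) needs proof. For (a), let $e$ be given by a common eigenbasis of $\sigma$ and $w$. Write $\Lu_e\rho=(\II+r)\sigma$, where $r$ is diagonal and $\sigma(r)=0$. Put $w_n=(w-c_nr)/(1-c_n)$. Then $\sigma(w_n)=0$, and $\|w_n\|^2<\rho(w_n)$ for large $n$. For $v=w_n/\sqrt{\rho(w_n)}$ we have $\|v\|<1$ and $\rho(v)v=w_n$. The second state in \eqref{output} is then exactly $(\II+w)\sigma$.

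For (b), let $e$ be the spectral partition of $w$ and take $v=w/\sqrt{\rho(w)}$. Lemma \ref{onestep} gives
\[
D(\rho,\sigma)\geq D\bigl(\rho,\ c_n\Lu_e\rho+(1-c_n)(\II+w)\sigma\bigr),
\]
and we let $n\to\infty$.
\end{proof}

Property (R2) moves the second state only in directions that commute with it. To change its eigenbasis we will pass through the tracial state, and this may raise the relative entropy. We compensate by means of a classical summand in which relative entropy can be stored.

Fix $\theta\in[0,\frac12)$ and $\varepsilon\in(0,1)$. The function $s\mapsto S((1-\theta,\theta),(s,1-s))$ has derivative $(s-1+\theta)/(s(1-s))$, and it is a decreasing diffeomorphism of $(0,1-\theta)$ onto $(0,\infty)$. Let $s(E)$ be its inverse. For a pair $Z$ and $E>0$ put
\[
B_E=\bigl((1-\theta,\theta),(s(E),1-s(E))\bigr),\qquad[Z,E]=(1-\varepsilon)Z\oplus\varepsilon B_E .
\]
Then $S([Z,E])=(1-\varepsilon)S(Z)+\varepsilon E$. We call $E$ the \emph{charge}.

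\begin{lemma}\label{exchange}
Let $\succeq$ be admissible. Let $\rho,\sigma_0,\sigma_1$ be simple states on a tracial algebra, where $\sigma_0,\sigma_1$ are faithful and have commuting densities. For $E_0,E_1>0$,
\[
S([(\rho,\sigma_0),E_0])>S([(\rho,\sigma_1),E_1])\quad\Longrightarrow\quad[(\rho,\sigma_0),E_0]\succeq[(\rho,\sigma_1),E_1].
\]
\end{lemma}

\begin{proof}
Put $\sigma_t=(1-t)\sigma_0+t\sigma_1$. Define $E_t$ by requiring $(1-\varepsilon)S(\rho,\sigma_t)+\varepsilon E_t$ to be affine in $t\in[0,1]$, and call its slope $-\gamma<0$. By \eqref{densities}, $E_t$ is smooth. Convexity of $S$ gives $E_t\geq(1-t)E_0+tE_1>0$.

Write $[(\rho,\sigma_t),E_t]=(R,\Sigma_t)$, and note that $R$ does not depend on $t$. The densities $k_t$ of $\Sigma_t$ form a smooth path of invertible elements in one finite-dimensional commutative algebra. By \eqref{densities}, $R(\dot k_tk_t^{-1})=\gamma$. For $w=k_{t+\delta}k_t^{-1}-\II$ we have, uniformly in $t$,
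\[
\Sigma_{t+\delta}=(\II+w)\Sigma_t,\qquad\Sigma_t(w)=0,\qquad\|w\|^2=O(\delta^2),\qquad R(w)=\gamma\delta+O(\delta^2).
\]
For $\delta=1/N$ with $N$ large, $N$ applications of (R2) prove the claim.
\end{proof}

\begin{proposition}\label{simpleconversion}
Let $\succeq$ be admissible. Let $X=(\rho,\sigma)$ and $Y=(\rho',\sigma')$ be pairs of simple states on tracial algebras $(\N,\tau)$ and $(\N',\tau')$, with $\sigma$ and $\sigma'$ faithful. If $\rho$ is faithful, assume that $\rho'$ is faithful too. Then $S(X)>S(Y)$ implies $X\succeq Y$.
\end{proposition}

\begin{proof}
If $\rho$ is faithful, choose $\theta\in(0,\frac12)$ with $2\theta\sigma'\leq\rho'$. Otherwise put $\theta=0$. Let $p=\supp\rho$.

\emph{Creating a charge.} Some $B_{E_0}$ with $E_0>0$ is a channel image of $X$. For $\theta=0$, measure $p$. For $\theta>0$, use $\rho\neq\sigma$ to choose $a=a^*$ with $\rho(a)=0>\sigma(a)$ and $\|a\|\leq\theta$. Then measure the effect $(1-\theta)\II+a$.

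\emph{Using a large charge.} There is $E^*$ such that $Y$ is a channel image of $B_E$ for every $E\geq E^*$. Indeed, for large $E$ the number $s=s(E)$ satisfies $s\leq\frac12$ and $2s\rho'\leq\sigma'$. Then
\[
\alpha=\frac{(1-s)\rho'-\theta\sigma'}{1-\theta-s},\qquad\beta=\frac{(1-\theta)\sigma'-s\rho'}{1-\theta-s}
\]
are states, with $(1-\theta)\alpha+\theta\beta=\rho'$ and $s\alpha+(1-s)\beta=\sigma'$.

\emph{A route from $X$ to $Y$.} Put $\kappa=(1-\delta)\rho+\delta\tau$, with $\delta>0$ so small that
\[
S(\rho,\kappa)\leq-\log(1-\delta)<S(X)-S(Y).
\]
The channel $\psi\mapsto\psi(p)\rho'+\psi(\II-p)\tau'$ sends $(\rho,\kappa)$ to a pair $(\rho',\kappa')$. The state $\kappa'$ is simple. It is faithful, because either $\rho'$ is faithful or $\kappa(\II-p)>0$. Consider
\[
Z_0=(\rho,\sigma),\ \ Z_1=(\rho,\tau),\ \ Z_2=(\rho,\kappa),\ \ Z_3=(\rho',\kappa'),\ \ Z_4=(\rho',\tau'),\ \ Z_5=(\rho',\sigma').
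\]
The passage from $Z_2$ to $Z_3$ is a channel. In each of the other four passages the first state is fixed and the two second states have commuting densities. Put $\Delta_i=S(Z_i)-S(Z_{i+1})$. Then
\[
g:=\Delta_0+\Delta_1+\Delta_3+\Delta_4\geq S(X)-S(Y)-S(\rho,\kappa)>0.
\]

\emph{Following the route in small portions.} Choose first $\varepsilon$ and then an integer $m$ such that
\[
\frac{(1-\varepsilon)g}\varepsilon\geq E^*,\qquad\frac1{\varepsilon m}\sum_i|\Delta_i|<\frac{E_0}2 .
\]
A channel turns $X$ into $[\bigoplus_{k=1}^m\frac1mX,E_0]$. Take the $m$ summands through $Z_0,\dots,Z_5$, one summand after another. At a passage from $Z_2$ to $Z_3$, apply the channel to that summand and keep the charge. At any other passage from $Z_i$ to $Z_{i+1}$, add to the charge the amount
\[
\frac{(1-\varepsilon)\Delta_i}{\varepsilon m}-\frac{E_0}{8m}.
\]
The total relative entropy then strictly decreases, so Lemma \ref{exchange} permits the passage provided that the charge stays positive.

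The charge does stay positive. The $4m$ deductions of $E_0/(8m)$ total $E_0/2$. Apart from these, each completed summand contributes $(1-\varepsilon)g/(\varepsilon m)>0$, and the summand in progress contributes more than $-E_0/2$. We arrive at $[\bigoplus_{k=1}^m\frac1mY,E]$ with $E=E_0/2+(1-\varepsilon)g/\varepsilon\geq E^*$. A channel turns the last summand $B_E$ into $Y$, and forgetting the labels of the summands gives $Y$.
\end{proof}

For a pair of density matrices put $\chi(\rho,\sigma)=0$ if $\supp\rho=\supp\sigma$, and $\chi(\rho,\sigma)=1$ otherwise.

\begin{theorem}\label{conversion}
For pairs of density matrices, $X\rightsquigarrow Y$ holds if and only if either $Y$ is a channel image of $X$, or
\[
S(X)>S(Y)\quad\text{and}\quad\chi(X)\geq\chi(Y).
\]
Allowing L\"uders steps of arbitrary rank gives the same relation.
\end{theorem}

\begin{proof}
We have $\chi(\rho,\sigma)=0$ exactly when $c^{-1}\sigma\leq\rho\leq c\sigma$ for some $c$. Channels preserve these inequalities. If $\sigma\in\Q_P$, they also imply $c^{-1}\sigma\leq\Lu_P\rho\leq c\sigma$. So neither channels nor L\"uders steps increase $\chi$. By \eqref{triangle}, a step that changes the pair strictly lowers $S$. This proves necessity, for steps of any rank.

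Conversely, let $S(X)>S(Y)$ and $\chi(X)\geq\chi(Y)$. If $S(X)<\infty$, compress each pair to the support of its second state, and apply Lemma \ref{admissible}(a) and Proposition \ref{simpleconversion}.

If $S(X)=\infty$, write $X=(\rho,\sigma)$, $p=\supp\sigma$ and $b=\rho(\II-p)>0$. In $\CC^{n+1}$ put $\xi=n^{-1/2}\sum_{j=1}^n\ket j$. The channel $\psi\mapsto\psi(p)\proj0+\psi(\II-p)\proj\xi$ sends $\sigma$ to $\proj0$. A step in the standard basis then gives a pair with $S=b\log n$ and, for $n\geq2$, with $\chi=1$. For large $n$ the finite case applies.
\end{proof}

\begin{theorem}\label{classification}
For a monotone distance $D$ in the matrix setting, each of {\rm(B)}, {\rm(L)}, {\rm(J)}, {\rm(A)} and {\rm(NS)} is equivalent to the following condition on all pairs $X,Y$:
\begin{equation}\label{order}
S(X)>S(Y)\ \text{ and }\ \chi(X)\geq\chi(Y)\quad\Longrightarrow\quad D(X)\geq D(Y).
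\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{equivalences}, each of the five conditions implies (B). Under (B), $X\rightsquigarrow Y$ implies $D(X)\geq D(Y)$, so Theorem \ref{conversion} gives \eqref{order}.

Assume \eqref{order}. If $\sigma\in\Q_P$ and $\sigma\neq\Lu_P\rho$, then $S(\rho,\sigma)>S(\rho,\Lu_P\rho)$ and $\chi(\rho,\sigma)\geq\chi(\rho,\Lu_P\rho)$. This gives (L), and hence (B), (A) and (NS). The state $\mathcal J_{P,\lambda}\rho$ is the unique minimiser of $S(\rho,\cdot)$ on $\Q_{P,\lambda}$ and has the same support as $\Lu_P\rho$. So the same argument gives (J).
\end{proof}

\begin{remark}
Fix a value of $\chi$. By \eqref{order}, the intervals spanned by the values of $D$ on different level sets of $S$ are ordered and have disjoint interiors. All but countably many of them are therefore points. Thus, for each value of $\chi$, the distance $D$ is a nondecreasing function of $S$ outside countably many level sets.
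\end{remark}

We now pass to $W^*$-algebras. Call a pair \emph{regular} if it consists of faithful simple states on a tracial algebra. That algebra may be infinite-dimensional.

\begin{lemma}\label{approximation}
If $D$ is a separately lower semicontinuous monotone distance, then for every pair $X$,
\begin{equation}\label{sup}
D(X)=\sup\{D(Z)\mid Z\text{ is a regular channel image of }X\}.
\end{equation}
\end{lemma}

\begin{proof}
We use the following reduction repeatedly. Let $X_j$ be channel images of $X$. Suppose that channels take the $X_j$ back to pairs that agree with $X$ in one component and converge to it in the other. Monotonicity and semicontinuity give $D(X_j)\to D(X)$. It then suffices to prove \eqref{sup} for each $X_j$.

\emph{Faithful states.} Compress $X=(\rho,\sigma)$ to $\supp(\rho+\sigma)$. Apply the reduction with the channels $\psi\mapsto(1-t)\psi+t\psi(\II)\rho$, $t\downarrow0$, and then once more with the roles of the states exchanged. We may thus assume that $\sigma$ is faithful and $c^{-1}\sigma\leq\rho\leq c\sigma$ for some $c$. In the matrix setting this finishes the proof. Later channels preserve the two inequalities.

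\emph{A trace.} In the notation of Section \ref{tracial}, let $X_j$ be the restriction of $(\rho\circ\mathcal E,\sigma\circ\mathcal E)$ to $\mathcal R_j$. The channel $\psi\mapsto(\psi\circ\mathcal E_j)|_\N$ returns $\sigma$ exactly, and by \eqref{martingale} it returns $\rho$ in the limit. So we may assume that $(\N,\tau)$ is tracial.

\emph{Bounded densities.} Let $p_j\uparrow\II$ be the spectral projections of the density of $\sigma$ for the intervals $[1/j,j]$. Restrict $X$ to $p_j\N p_j+\CC(\II-p_j)$. To return, use the predual of
\[
a\mapsto p_jap_j+\frac{\sigma((\II-p_j)a)}{\sigma(\II-p_j)}(\II-p_j),
\]
omitting the second term if $p_j=\II$. Again $\sigma$ is returned exactly and $\rho$ in the limit. On the subalgebra, $\sigma$ has a bounded density with bounded inverse. By the two inequalities, so does $\rho$. We may therefore assume that $\rho=h\tau$ and $\sigma=k\tau$ with $h,k$ invertible in $\N$.

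\emph{Finite spectra.} If $\rho=\sigma$, then $X$ is equivalent to the regular pair on $\CC$. Otherwise choose $a=a^*$ with $\rho(a)=0$ and $\sigma(a)=1$. For $t\in(0,1)$, the spectral theorem provides $y=y^*$ such that
\[
\tau(y)=0,\qquad\|a\|\|y\|\II\leq th,\qquad k_t:=(1-t)k+th+y\ \text{ has finite spectrum}.
\]
The map $b\mapsto t\rho(b)\II+\tau(yb)a$ is positive and has commutative range, so it is completely positive. Hence
\[
\psi\mapsto(1-t)\psi+t\psi(\II)\rho+\psi(a)\,y\tau
\]
is a channel. It fixes $\rho$ and sends $\sigma$ to $k_t\tau\geq(1-t)\sigma$, which tends to $\sigma$ as $t\downarrow0$. So we may assume that $\sigma$ is simple and faithful. Repeating this step with the roles exchanged makes the pair regular.
\end{proof}

\begin{theorem}\label{function}
Let $D$ be a separately lower semicontinuous monotone distance, in the matrix setting or in the $W^*$-setting. Then each of {\rm(L)}, {\rm(J)}, {\rm(A)} and {\rm(NS)} is equivalent to
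\[
D(\rho,\sigma)=f\bigl(S(\rho,\sigma)\bigr)\quad\text{for all pairs},
\]
where $f:[0,\infty]\to[0,\infty]$ is nondecreasing, left continuous on $(0,\infty]$, and independent of the algebra. Every such $f$ occurs.
\end{theorem}

\begin{proof}
For such an $f$, the function $f\circ S$ is monotone and lower semicontinuous, and every minimiser of $S$ minimises it. So it satisfies all four conditions. By Proposition \ref{equivalences}, it remains to derive the representation from (L).

Let $S(X)>S(Y)$. Lemma \ref{approximation}, applied to $S$, gives a regular channel image $Z$ of $X$ with $S(Z)>S(Y)$. If $Z'$ is any regular channel image of $Y$, then $S(Z)>S(Z')$. Lemma \ref{admissible}(b) and Proposition \ref{simpleconversion} give $D(X)\geq D(Z)\geq D(Z')$. Taking the supremum over $Z'$, we obtain
\begin{equation}\label{strict}
S(X)>S(Y)\quad\Longrightarrow\quad D(X)\geq D(Y).
\end{equation}

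Now let $S(X)=S(Y)=s\in(0,\infty]$ and $Y=(\rho',\sigma')$. For $0<t<1$ put $Y_t=(\rho',(1-t)\sigma'+t\rho')$. Then
\[
S(Y_t)\leq\min\{(1-t)s,\log(1/t)\}<s.
\]
By semicontinuity and \eqref{strict},
\begin{equation}\label{ties}
D(Y)\leq\liminf_{t\downarrow0}D(Y_t)\leq D(X).
\end{equation}
Exchanging $X$ and $Y$ gives equality. All pairs with $S=0$ are equivalent, and $S$ takes every value in $[0,\infty]$. Hence $D=f\circ S$ for a unique $f$. It is nondecreasing by \eqref{strict}, and left continuous by the first inequality in \eqref{ties}.
\end{proof}

\begin{corollary}\label{scale}
{\rm(a)} Let $D$ be a separately lower semicontinuous monotone distance that takes some value in $(0,\infty)$. If $D$ satisfies the triangle equality \eqref{triangle} for all two-element partitions, then $D=cS$ for some $c\in(0,\infty)$.

{\rm(b)} In the matrix setting, let $D$ be a monotone distance that satisfies {\rm(B)} and is additive on tensor products. If $D(X_0)=\log2$ for $X_0=((1,0),(\frac12,\frac12))$, then $D=S$.
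\end{corollary}

\begin{proof}
(a) The value of $D$ on equal states is its minimum, so it is finite. By the triangle equality it is twice itself, so it is zero. We iterate over the partitions $(P_i,\II-P_i)$, as in \cite{K}. This gives $D(\rho,\sigma)=C+D(\Lu_P\rho,\sigma)$ for $\sigma\in\Q_P$, with $C$ independent of $\sigma$. Taking $\sigma=\Lu_P\rho$ identifies $C=D(\rho,\Lu_P\rho)$. So the triangle equality holds for all partitions, (L) follows, and $D=f\circ S$.

Given $a,b\in[0,\infty)$, take a pure $\rho$ whose diagonal part $\Lu_P\rho$ has Shannon entropy $a$, and a diagonal $\sigma$ with $S(\Lu_P\rho,\sigma)=b$. We get $f(a+b)=f(a)+f(b)$. By left continuity, $f$ has a finite positive value at some finite point. Being nondecreasing and additive, it is linear.

(b) Let $S(Y)<\infty$. Both $X_0^{\otimes(m+1)}$ and $X_0\otimes Y^{\otimes n}$ have $\chi=1$. By \eqref{order}, $m\log2>nS(Y)$ implies $m\log2\geq nD(Y)$, and $m\log2<nS(Y)$ implies $m\log2\leq nD(Y)$. Hence $D(Y)=S(Y)$. If $S(Y)=\infty$, then $\chi(Y)=1$ and $D(Y)\geq m\log2$ for all $m$.
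\end{proof}

For injective factors, including $\mathfrak B(\ell^2)$ and the hyperfinite factor of type $\mathrm{III}_1$, the hypotheses need only be imposed on one algebra.

\begin{corollary}\label{factor}
Let $\N$ be an infinite-dimensional injective factor with separable predual. Let $D$ be a jointly lower semicontinuous $[0,\infty]$-valued function on the pairs on $\N$, monotone under channels from $\N$ to itself. If {\rm(L)} holds for the partitions in $\N$, then $D=f\circ S$ with $f$ as in Theorem \ref{function}.
\end{corollary}

\begin{proof}
For each $n$ choose nonzero matrix units $(e_{ij})_{i,j\leq n}$ in $\N$ and a state $\varphi$ with $\varphi(e_{11})=1$. Put $e=\sum_ie_{ii}$. The predual $\iota_n$ of $a\mapsto[\varphi(e_{1i}ae_{j1})]_{ij}$ is a channel from states on $M_n$ to states on $\N$. It has a left inverse $r_n$, the predual of $b\mapsto\sum_{ij}b_{ij}e_{ij}+b_{11}(\II-e)$. A partition $P$ of $M_n$, embedded in $\N$ and completed by $\II-e$ if necessary, gives a partition $P'$ with $\Lu_{P'}\iota_n=\iota_n\Lu_P$.

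It follows that $D'(Z)=D(\iota_nZ)$ is a lower semicontinuous distance in the matrix setting that satisfies (L). It is monotone, since $\iota_m\Phi r_n$ is a channel on $\N$ for every matrix channel $\Phi$. So $D'=f\circ S$.

By Connes' theorem \cite{Co}, \cite[Chapter XV]{Ta}, $\N$ is semidiscrete: its identity map is a pointwise weak-$\star$ limit of compositions $\N\to M_n\to\N$ of normal unital completely positive maps. These compositions form a convex set. For a pair $X$ on $\N$, Mazur's theorem therefore gives channels $\Phi_j$ to matrix algebras and $\Psi_j$ back, with $\Psi_j\Phi_jX\to X$ in norm. Since
\[
D(\Psi_j\Phi_jX)\leq D'(\Phi_jX)\leq D(X),
\]
we have $f(S(\Phi_jX))\to D(X)$. In the same way $S(\Phi_jX)\to S(X)$ from below. Left continuity gives $D(X)=f(S(X))$.
\end{proof}

\begin{remark}\label{sharp}
The following examples show the role of each hypothesis.
\begin{enumerate}
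\item[(i)] The distance $\|\rho-\sigma\|_2$ satisfies (L) \cite{He} and violates \eqref{order}. So monotonicity is needed.
\item[(ii)] On matrices, $S+\chi$ is monotone and has the L\"uders state as its unique minimiser. So $\chi$ cannot be removed from \eqref{order}.
\item[(iii)] Fix $n\geq2$. Put $D=S$ when $\rho\leq n\sigma$, and $D=\infty$ otherwise. This distance is monotone and lower semicontinuous, and it satisfies (L) for all partitions with at most $n$ elements. It is not a function of $S$. So measurements with arbitrarily many outcomes are needed.
\item[(iv)] In the $W^*$-setting, put $D=S$ when $\rho\leq c\sigma$ for some $c$, and $D=\infty$ otherwise. This monotone distance satisfies (L), but violates \eqref{strict} even on faithful states. So semicontinuity cannot be dropped in infinite dimensions.
\end{enumerate}
\end{remark}

\section{Metrical distances and the strong L\"uders rule}\label{metrics}

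The earlier derivations of measurement rules used symmetric distances. For the weak rule, symmetry and monotonicity together leave only degenerate examples.

\begin{proposition}\label{symmetric}
In the matrix setting, let $D$ be a symmetric monotone distance that satisfies one of the conditions of Theorem \ref{classification}. Then $D$ is constant on pairs of distinct states with equal supports. In particular, no continuous monotone metric satisfies any of these conditions.
\end{proposition}

\begin{proof}
Let $X,Y$ be two such pairs, so that $S(X)>0$ and $S(Y)<\infty$. Choose $b\in(0,1)$ with $-\log(1-b)<S(X)$, and put $p=(t,1-t)$ and $q=(b,1-b)$. As $t\downarrow0$, we have $S(p,q)\to-\log(1-b)$ and $S(q,p)\to\infty$. For small $t$, \eqref{order} gives
\[
D(X)\geq D(p,q)=D(q,p)\geq D(Y).
\]
Exchanging $X$ and $Y$ gives equality. For a metric the constant is positive, which contradicts continuity at equal faithful states.
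\end{proof}

For a continuous metric, nearest block-diagonal states exist by compactness. The failure of (NS) therefore has a concrete meaning. For the trace metric, the Bures metric, or any other continuous monotone metric, there are a bipartite state and a measurement on one part such that \emph{every} nearest block-diagonal state changes the state of the other part.

\begin{remark}
Section 5 of \cite{K} asserts that the weak L\"uders rule also minimises $D_{1/2}(\rho,\sigma)=4(1-\tr\sqrt\rho\sqrt\sigma)$. This assertion needs correction. For $\sigma\in\Q_P$ we have $\tr\sqrt\rho\sqrt\sigma=\tr\Lu_P(\sqrt\rho)\sqrt\sigma$, so by the Cauchy--Schwarz inequality the minimiser is proportional to $(\Lu_P\sqrt\rho)^2$. A pure qubit state with Born weights $(\frac13,\frac23)$ receives the weights $(\frac15,\frac45)$, and the discrepancy persists for nearby faithful states. Herbut's theorem, which is invoked there, concerns $\|\rho-\sigma\|_2$ rather than $\|\sqrt\rho-\sqrt\sigma\|_2$.
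\end{remark}

\begin{remark}
In \cite{K,HKK} the strong L\"uders rule is obtained from $S$ only through a limit or a regularisation. No other separately lower semicontinuous monotone distance satisfying (L) can avoid this. If $P$ is a projection with $0<\rho(P)<1$, then $S(\rho,\sigma)=\infty$ whenever $\sigma(P)=1$. By Theorem \ref{function}, $D(\rho,\cdot)$ is constant on that face of the state space, and so it prefers no state there to any other.
\end{remark}

\section{Discussion}

Deriving L\"uders' rule from relative entropy, and relative entropy from L\"uders' rule, would by itself be circular. Condition (NS) removes the circle, because it mentions neither. Suppose that an unrecorded measurement moves the state to a nearest block-diagonal state, that nearness is measured by a separately lower semicontinuous monotone distance, and that a local measurement does not change the state elsewhere. By Theorem \ref{function}, the distance is then $f\circ S$ and the L\"uders state is a minimiser. If minimisers are unique, the update is L\"uders' rule. If $f$ is strictly increasing, then $D$ and $S$ have the same minimisers under every constraint and in either argument. Within this class of distances, the convention left open in \cite{K} concerns only the scale.

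This rigidity is a quantum phenomenon. By Section \ref{classical}, the classical Jeffrey rule is compatible with every monotone distance. Its quantum version fixes the distance in the sense of Theorems \ref{classification} and \ref{function}, and it does so even on commuting states.

The argument takes quantum states and channels as given, so it is not a reconstruction of quantum theory. A L\"uders step is a comparison between pairs, and Theorem \ref{conversion} does not claim that it can be carried out by a device that receives an unknown member of the pair. We have not determined the least number of steps needed for a given conversion.

\end{document}
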